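# On the Cost of Over-Squashing in Message Passing Neural Networks: A Square-Root Law for Width, Depth, and Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

A Message Passing Neural Network (MPNN) suffers from over-squashing when much information has to cross a narrow part of the graph. Sensitivity bounds and finite-precision counting give evidence of this difficulty, but do not determine how large a real-valued network must be to overcome it. We determine this for transfer tasks, in which target nodes must output the labels of prescribed source nodes. We prove that: (i) On every bounded-degree graph and for every transfer task, the optimal depth of a ReLU MPNN of width $p$, above a constant, is the minimum over routings of $\text{dilation}+\sqrt{\text{congestion}/p}$, up to polylogarithmic factors; (ii) The lower bound holds for arbitrary real weights and infinite precision, and also for arbitrary Lipschitz layers, while a standard architecture with gain arbitrarily close to one attains it; (iii) Limiting the label-dependent content of each coordinate to $b$ bits adds the term $\text{congestion}/(pb)$. As consequences, we show that a conjecture of Di Giovanni et al. (2023) on the limits of depth holds exactly when the gain is at most one, and we quantify how many layers a graph rewiring is worth.

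## 1 Introduction

An MPNN moves information one edge at a time and stores it in vectors of fixed dimension. Alon & Yahav (2021) observed that this can prevent distant nodes from interacting, and named the effect *over-squashing*. Di Giovanni et al. (2023) asked how it depends on width, depth, and topology. They bounded the Jacobians of node features, related them to commute time, and tested their conclusions on *graph transfer* tasks. Their analysis suggests that width and weight size play interchangeable roles, that depth is of little help, and that commute time is the main obstruction.

A sensitivity bound can show that a task is out of reach, but not that a task can be solved. It also says little once the layers are allowed to amplify. Three **questions remain**: (i) For a given graph and task, which combinations of width and depth are necessary and sufficient? (ii) Is there a distance beyond which no depth suffices, as Di Giovanni et al. conjectured? (iii) Which property of the graph sets the cost?

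We answer these questions for all transfer tasks on all bounded-degree graphs. Join each source to its target by a path. Let $\mathsf{dil}$ be the length of the longest path and $\mathsf{cong}$ the largest number of paths through one node. Then the optimal depth at width $p$ is

$$
\tilde\Theta\Big(\min_{\text{paths}}\Big\{\mathsf{dil}+\sqrt{\mathsf{cong}/p}\Big\}\Big).
$$

For example, exchanging labels between the two halves of a binary tree with $n$ nodes takes about $\sqrt{n/p}$ layers. Counting the coordinates that pass through the root would suggest $n/p$.

**Contributions and outline.**

- In Section 3 we prove the square-root law and its refinement for bounded precision (Theorem 3.2). Every network that solves a task yields a good routing (Theorem 3.3), and every good routing yields a network (Theorem 3.4).
- In Section 4 we settle the conjecture. It holds when the gain of a layer is at most one and fails otherwise (Theorem 4.1).
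- In Section 5 we compare the law with the Cheeger constant and commute time, and determine the cost of replacing a rewiring by additional layers.

## 2 Background and related work

### 2.1 Message passing

Let $\mathsf G=(\mathsf V,\mathsf E)$ be a simple connected graph with $n\ge2$ nodes and degrees $d_v\le\Delta$, where $\Delta\ge2$. A **general MPNN** of width $p$ and depth $m$ computes features in $\mathbb R^p$ by

$$
\mathbf h_v^{(t)}=F_{v,t}\big(\mathbf h_u^{(t-1)}:\ u=v\text{ or }(u,v)\in\mathsf E\big),\qquad t=1,\dots,m. \tag{1}
$$

The maps $F_{v,t}$ may differ between nodes and layers, and may distinguish neighbours. A **standard MPNN** is the architecture studied by Di Giovanni et al. (2023), with ReLU activation:

$$
\mathbf h_v^{(t)}=\mathsf{ReLU}\Big(c_{\mathsf r}\mathbf W_{\mathsf r}^{(t)}\mathbf h_v^{(t-1)}+c_{\mathsf a}\mathbf W_{\mathsf a}^{(t)}\sum_u\mathsf A_{vu}\mathbf h_u^{(t-1)}\Big). \tag{2}
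$$

Here $c_{\mathsf r},c_{\mathsf a}>0$ are fixed, and $\mathsf A_{vu}=(d_ud_v)^{-1/2}$ on edges and $0$ elsewhere. We write $\mu$ for a bound on the spectral norms of the weight matrices, and call $g=\mu(c_{\mathsf r}+c_{\mathsf a})$ the **gain**.

### 2.2 The problem: transferring many labels

We use the transfer task of Bodnar et al. (2021) and Di Giovanni et al. (2023), with any number of pairs.

**Definition 2.1.** A **transfer task** $\mathcal T$ consists of pairs $(u_i,v_i)$, $i\in[k]$, with distinct sources $u_i$, distinct targets $v_i$, and $u_i\ne v_i$. Given labels $x\in\{0,1\}^k$, the first coordinate of $\mathbf h_v^{(0)}$ is $x_i$ if $v=u_i$, and $0$ if $v$ is not a source. The other coordinates are positional encodings, which belong to the model and do not depend on $x$. The output $y_i$ is the first coordinate of $\mathbf h_{v_i}^{(m)}$.

The MPNN **solves** $\mathcal T$ if, for every $i$, we have $|y_i-x_i|\le1/3$ for at least two thirds of all $x$. It solves $\mathcal T$ **exactly** if $y=x$ always.

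An MPNN has **precision** $b\ge1$ if each coordinate of each $\mathbf h_v^{(t)}$ takes at most $2^b$ values as $x$ varies. This covers $b$-bit arithmetic. The case $b=\infty$ imposes no restriction.

### 2.3 Related work

**Sensitivity bounds.** Topping et al. (2022), Di Giovanni et al. (2023) and Black et al. (2023) control Jacobians through curvature, commute time and effective resistance. Di Giovanni et al. (2024) derive depth lower bounds for mixing two features when the weights are small. These are necessary conditions, and they concern one pair of nodes at a time.

**Counting bounds.** Alon & Yahav (2021), Loukas (2020), Mishayev et al. (2025) and Marcoccia (2026) count the bits that cross a bottleneck in particular families of graphs. They assume finite precision. Mishayev et al. also note that a single label can be transferred at constant width, and that effective resistance can miss a bottleneck at a node of high degree.

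**Packet routing.** For packets of fixed size and unrestricted processors, the optimal time of a multiple-unicast problem is $\min(\mathsf{dil}+\mathsf{cong})$ up to polylogarithmic factors (Leighton, Maggs & Rao, 1994; Haeupler, Wajc & Zuzic, 2020). This is the closest earlier result. Our lower bound uses a node version of the *moving cuts* of Haeupler et al., and its finite-precision case is essentially theirs.

**Real numbers in neural networks.** We use the Cantor-set stacks of Siegelmann & Sontag (1995), and the region counting and bit extraction of Bartlett, Maiorov & Meir (1998) and Bartlett et al. (2019). Bit extraction also gives a square root in memorization (Vardi, Yehudai & Shamir, 2022), and was applied to the VC dimension of MPNNs by Morris et al. (2023). Kozachinskiy (2024) used VC dimension to remove precision assumptions for one-layer transformers.

**The goal of this work.** The packet model does not describe a real-valued MPNN. One coordinate can carry about $m$ labels, but separating them again takes about $m$ layers. To use this capacity on an arbitrary graph, labels with unrelated origins and destinations must travel in large bundles and be regrouped only a few times. Our main technical contribution is that this is always possible (Lemma C.2).

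**Notations and conventions.** Logarithms are in base 2. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. Unless stated otherwise, constants may depend on $\Delta,c_{\mathsf r},c_{\mathsf a},\mu$. Proofs are in the Appendix.

## 3 The trade-off between width and depth

**Definition 3.1.** A **routing** $\mathcal P$ of $\mathcal T$ is a choice of a path $P_i$ from $u_i$ to $v_i$ for each $i$. Its dilation $\mathsf{dil}(\mathcal P)$ is the largest number of edges in a path. Its congestion $\mathsf{cong}(\mathcal P)$ is the largest number of paths containing one node. We set

$$
\Phi_{p,b}(\mathcal T)=\min_{\mathcal P}\Big\{\mathsf{dil}(\mathcal P)+\sqrt{\frac{\mathsf{cong}(\mathcal P)}{p}}+\frac{\mathsf{cong}(\mathcal P)}{pb}\Big\},\qquad \Phi_p=\Phi_{p,\infty}.
$$

**Theorem 3.2 (Square-root law).** *Fix $\Delta,c_{\mathsf r},c_{\mathsf a}$ and $1/c_{\mathsf r}<\mu\le\infty$. There are constants $c,C,p_0,b_0>0$ such that the following holds for every graph of maximum degree at most $\Delta$, every transfer task $\mathcal T$ on it, and every $p\ge p_0$. The least depth $m_p^*(\mathcal T)$ at which a standard MPNN of width $p$ and weight norms at most $\mu$ solves $\mathcal T$ satisfies*

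$$
\frac{c\,\Phi_p(\mathcal T)}{\log^{3/2}n}\ \le\ m^*_p(\mathcal T)\ \le\ C\,\Phi_p(\mathcal T)\log^6n .
$$

*Among such MPNNs of precision $b\ge b_0$, the least depth lies between $c\,\Phi_{p,b}(\mathcal T)/\log^2n$ and $C\,\Phi_{p,b}(\mathcal T)\log^6n$.*

Up to logarithms, a task is thus solvable precisely when it can be routed along paths of length $m$ with $pm\cdot\min(m,b)$ paths through each node. The two directions hold in greater strength, and we state them separately.

### 3.1 Every network yields a routing

**Theorem 3.3 (Necessity).** *Let a general MPNN of width $p$ and depth $m$ solve $\mathcal T$ on a graph of arbitrary degree. Suppose that one of the following holds, and define $\beta$ accordingly.*

1. *Each $F_{v,t}$ is a ReLU network with at most $a\ge1$ hidden layers, at most $U\ge1$ units, and arbitrary real weights. Set $\beta=(am+1)\log(nU+1)$.*
2. *Each $F_{v,t}$ is $L$-Lipschitz in the supremum norm, with $L\ge2$. Set $\beta=2m\log L+4$.*
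3. *The MPNN has precision $b$. Set $\beta=b$.*

*Then $\mathcal T$ has a routing such that, with absolute constants,*

$$
\mathsf{dil}=O(m\log n),\qquad \mathsf{cong}=O(pm\beta\log^2n).
$$

Hence the lower bound $\tilde\Omega(\Phi_p)$ persists if we add message and update MLPs of polynomial size and polylogarithmic depth, or max aggregation. It also persists under attention, gating or any other mechanism whose layers have Lipschitz constant polynomial in $n$.

**Remark.** Some hypothesis is needed. With arbitrary continuous layers, one coordinate at layer $t$ can encode all labels within distance $t$, since any map on a finite set extends continuously. Only distance would then matter.

### 3.2 Every routing yields a network

**Theorem 3.4 (Sufficiency).** *Let $c_{\mathsf r}\mu>1$. There are $p_0,b_0$, depending only on $\Delta$, such that for $p\ge p_0$ and $b_0\le b\le\infty$ every transfer task is solved exactly by a standard MPNN of width $p$, precision $b$, weight norms at most $\mu$, and depth $O(\Phi_{p,b}(\mathcal T)\log^6n)$.*

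The construction groups sources and targets around hubs, and each hub stores its labels as the digits of one number. The pairs of the task form a multigraph on the hubs, which we split into expanders. Inside an expander, any matching of hubs can be routed through $\mathsf G$ by chaining the original paths. A sorting network on the hubs then delivers a constant fraction of the labels with only $O(\log n)$ regroupings.

> **Message of the Section:** *Over $m$ layers, a node of width $p$ can relay about $pm^2$ labels. This capacity can be used in full for every transfer task, and larger ReLU weights do not increase it.*

## 4 The role of the weights

In their Section 4.2, Di Giovanni et al. (2023) conjecture that bounds on Lipschitz regularity and width imply a critical distance $\tilde r$, depending on the graph, beyond which no depth solves a task. We read this as excluding the vacuous choice $\tilde r\ge\mathrm{diam}(\mathsf G)$ on graphs of large diameter.

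**Theorem 4.1 (Threshold at gain one).** *Consider standard MPNNs with weight norms at most $\mu$ and gain $g=\mu(c_{\mathsf r}+c_{\mathsf a})$.*

1. *If $g\le1$, there is $\tilde r$, depending only on $\Delta$ and $c_{\mathsf a}/c_{\mathsf r}$, such that no width and no depth solve a task containing a pair at distance greater than $\tilde r$.*
2. *If $g>1$, every task with one pair, on every graph, is solved exactly at width one.*
3. *If $c_{\mathsf r}\mu>1$, every transfer task is solved exactly at width $p_0$.*

The first two statements are elementary and locate the threshold. The third follows from Theorem 3.4. Its hypothesis is compatible with any gain above one, by taking $c_{\mathsf a}$ small.

The sensitivity bound of Di Giovanni et al. depends on weight size and width only through their product. Theorem 3.2 separates them. Width reduces the congestion term by $\sqrt p$. Raising $c_{\mathsf r}\mu$ from any fixed value above one to infinity changes the optimal depth by at most a polylogarithmic factor.

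> **Message of the Section:** *Without amplification, depth has a finite reach. With slight amplification in the residual term, depth resolves every transfer task at constant width.*

## 5 The role of topology

We keep the assumptions of Theorem 3.2 and let $m_p^*(\mathsf G)=\max_{\mathcal T}m_p^*(\mathcal T)$.

### 5.1 On the Cheeger constant and commute time

The Cheeger constant $\mathsf h$ is the minimum, over cuts, of the number of crossing edges divided by the smaller of the two volumes. The volume of a set is the sum of its degrees.

**Corollary 5.1.** *On bounded-degree graphs, $m_p^*(\mathsf G)=\tilde\Omega\big(\mathrm{diam}(\mathsf G)+1/\sqrt{p\,\mathsf h}\big)$. On bounded-degree trees, this is tight up to polylogarithmic factors.*

Commute time describes one pair, so it cannot record how many pairs compete for a node.

**Corollary 5.2.** *There are two families of graphs of maximum degree at most four, both with diameter $\Theta(\log n)$ and all commute times $\Theta(n)$, such that $m_p^*(\mathsf G)=\tilde O(1)$ in the first and $m_p^*(\mathsf G)=\tilde\Omega(\sqrt{n/p})$ in the second.*

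### 5.2 What a rewiring is worth

Let $\mathcal R(\mathsf G)$ be any graph on $\mathsf V$ of maximum degree at most $\Delta$. In a *Boolean round* on $\mathcal R(\mathsf G)$, each node holds a fixed number of bits and replaces them by a function of its own bits and those of its neighbours. Constants below, including $p_0$, may depend on this number. Let $\Phi_p(\mathcal R)$ be the maximum of $\Phi_p(\mathcal T)$, computed in $\mathsf G$, over tasks whose pairs are edges of $\mathcal R(\mathsf G)$.

**Corollary 5.3.** *Any $d$ Boolean rounds on $\mathcal R(\mathsf G)$ are reproduced exactly by a standard MPNN on $\mathsf G$ of width $p\ge p_0$ and depth $\tilde O(d\,\Phi_p(\mathcal R))$. Some single round requires depth $\tilde\Omega(\Phi_p(\mathcal R))$.*

The law also distinguishes the two aims of rewiring. Shortening paths lowers the dilation, for which width is no substitute. Dividing the congestion by some factor has the same effect on $\Phi_p$ as multiplying the width by that factor.

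> **Message of the Section:** *The cost of a transfer task is set by the length and the overlap of its paths, optimized together. Commute time does not determine it.*

## 6 Conclusion and discussion

**What was shown.** We determined the trade-off between width, depth and topology, up to polylogarithmic factors, for each transfer task on each bounded-degree graph. The simple architecture (2) is nearly optimal among all the models in Theorem 3.3 with $\beta=\tilde O(m)$.

**Limitations.** The results concern representation, not training. The upper bound needs bounded degree, and its positional encodings depend on the graph and the task. These encodings have $O(m)$ digits even when $b$ is finite, since our notion of precision counts only dependence on the labels. The square-root term dominates when $\mathsf{cong}\le pb^2$, so in fixed floating-point arithmetic the linear term eventually takes over. We have not optimized the powers of $\log n$.

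**Open directions.** We do not know the optimal depth for many labels when $c_{\mathsf r}\mu\le1<g$. Another open case is sum aggregation at unbounded degree, where interference between neighbours may impose a further cost.

## A General preliminaries

We use five known facts.

- **(F1) Chernoff bound.** If $X$ is a sum of independent indicators and $y\ge6\,\mathbb EX$, then $\Pr(X\ge y)\le2^{-y}$.
- **(F2) Sign patterns.** For affine functions $f_1,\dots,f_N$ on $\mathbb R^q$, the vector $(\mathbf 1[f_j>0])_j$ takes at most $(N+1)^q$ values.
- **(F3) Mixing** (Sinclair & Jerrum, 1989). Let $P$ be a symmetric stochastic $N\times N$ matrix with diagonal at least $1/2$. Suppose that $\sum_{a\in S,c\notin S}P_{ac}\ge\phi|S|$ whenever $|S|\le N/2$. Then $|(P^\tau)_{ac}-1/N|\le(1-\phi^2/2)^\tau$.
- **(F4) Scheduling** (Leighton, Maggs & Rao, 1994). Packets with simple paths of length at most $d$, at most $c$ of which use any edge, can be delivered in $O(c+d)$ steps. At most one packet crosses each edge per step. Apart from packets at their origins or destinations, $O(1)$ packets wait at each edge.
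- **(F5) Permutation networks.** On $N$ points there is a sequence of $O(\log N)$ matchings such that every permutation is obtained by swapping along a subset of each matching in turn. The comparator layers of the sorting network of Ajtai, Komlós & Szemerédi (1983) have this property.

The next lemma is the ball-growing argument of Awerbuch (1985).

**Lemma A.1.** *A graph with $M$ vertices has disjoint vertex sets, called clusters, that cover at least $4M/5$ vertices, have no edges between them, and induce subgraphs of radius at most $4\log M$.*

*Proof.* Pick a vertex of the remaining graph, and let $B_r$ be its ball of radius $r$ in that graph. Take the least $r$ with $|B_{r+1}|\le\frac54|B_r|$. Then $(5/4)^r\le M$, so $r\le4\log M$. Make $B_r$ a cluster, delete $B_{r+1}$, and repeat. ∎

We also route through random intermediate vertices, following Valiant & Brebner (1981) and Broder, Frieze & Upfal (1994).

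**Lemma A.2.** *Let $H$ be a loopless multigraph with $2\le N\le n$ vertices and degrees at most $B$. Suppose that at least $\alpha|S|$ edges leave every set $S$ with $|S|\le N/2$. There is $\tau=O((B/\alpha)^2\log n)$ with the following property. For every permutation $\pi$, there are independent random walks from each vertex $a$ to $\pi(a)$, of length at most $2\tau$, whose expected total number of traversals of any edge is at most $4\tau/B$.*

*Proof.* Let $P$ be the chain that follows each incident edge with probability $1/(2B)$ and otherwise stays put. By (F3) with $\phi=\alpha/(2B)$, we can choose $\tau$ so that all entries of $P^\tau$ are at least $1/(2N)$.

For each $a$, choose a uniform vertex $c$. Sample $\tau$-step trajectories from $a$ and from $\pi(a)$, both conditioned to end at $c$, and join them. Averaged over $c$, each trajectory has at most twice its unconditioned probability.

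If one unconditioned trajectory starts at every vertex, a given edge is traversed $1/B$ times per step in expectation, because $P$ is doubly stochastic. Each vertex starts two of our trajectories. The expected total is therefore at most $2\cdot2\cdot\tau/B$. ∎

## B Proofs of Section 3: necessity

*Proof of Theorem 3.3.* If $u_i$ and $v_i$ were more than $m$ apart, $y_i$ would not depend on $x_i$, and would be within $1/3$ of it for at most half of the inputs. So all pairs are at distance at most $m$.

Set $\ell=\lceil8m\log(2n)\rceil+2$. For each $i$, choose a distribution on paths from $u_i$ to $v_i$ with at most $\ell$ edges, so as to minimize the largest expected number of paths through a node. Call the minimum $\kappa$. Independent sampling, (F1) and a union bound give a routing with $\mathsf{dil}\le\ell$ and $\mathsf{cong}\le6\kappa+\log(2n)$. It therefore suffices to prove

$$
\kappa\le170\,p\beta\ell\,(1+\ln n). \tag{3}
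$$

**Step 1: a metric from duality.** By the minimax theorem, there is a probability vector $\omega$ on $\mathsf V$ with $\kappa=\sum_i\delta_i$. Here $\delta_i$ is the least value of $\sum_{v\in P}\omega(v)$ over paths $P$ from $u_i$ to $v_i$ with at most $\ell$ edges. Order the pairs so that $\delta_1\ge\dots\ge\delta_k$. Choose $j$ maximizing $j\delta_j$, and put $\delta=\delta_j>0$. Since $\delta_i\le j\delta/i$ for all $i$,

$$
\kappa\le j\delta(1+\ln n). \tag{4}
$$

Let $z(v)=\lfloor\ell\omega(v)/\delta\rfloor$, so that $\sum_vz(v)\le\ell/\delta$. Give the edge $(u,v)$ length $1+z(u)+z(v)$, and let $\rho$ be the resulting metric.

We claim that $\rho(u_i,v_i)\ge\ell-1$ for $i\le j$. A path with more than $\ell$ edges is longer than $\ell$. A path $P$ with $e\le\ell$ edges has length at least

$$
e+\sum_{v\in P}z(v)\ \ge\ e+\ell-(e+1)=\ell-1.
$$

**Step 2: separating sources from targets.** Take one token for each of the $2j$ endpoints of these pairs. Join two tokens if their $\rho$-distance is at most $m$, and apply Lemma A.1. Each cluster has $\rho$-diameter at most $8m\log(2n)<\ell-1$, so it cannot contain both ends of a pair. At most $2j/5$ tokens are uncovered. Hence at least $3j/5$ pairs have their ends in two different clusters.

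Colour the clusters red or blue independently and uniformly. Let $J$ be the set of pairs with red source and blue target. Some colouring gives $|J|\ge3j/20$. Tokens in different clusters are not joined, so

$$
\rho(u_i,v_{i'})>m\qquad\text{for all }i,i'\in J. \tag{5}
$$

**Step 3: cutting the computation.** Let $f(v)=\min_{i\in J}\rho(u_i,v)$. In $\mathsf V\times\{0,\dots,m\}$, define

$$
Y=\{(v,t):t<f(v)-z(v)\},\qquad Z=\{(v,t):f(v)-z(v)\le t<f(v)+z(v)\}.
$$

If $(v,t)\in Y$ with $t\ge1$, and $u$ equals or neighbours $v$, then

$$
t-1<f(v)-z(v)-1\le f(u)+z(u).
$$

Thus $(u,t-1)\in Y\cup Z$. For $i\in J$ we have $(u_i,0)\notin Y$, while (5) gives $(v_i,m)\in Y\cup Z$.

Let $\xi\in\mathbb R^q$ list the features indexed by $Z$. Then

$$
q=p|Z|\le2p\ell/\delta. \tag{6}
$$

Fix the labels outside $J$. This fixes the initial features indexed by $Y$. Evaluating (1) on $Y$, layer by layer, expresses the outputs as $y_J=\Psi(\xi)$ for a map $\Psi:\mathbb R^q\to\mathbb R^J$ that does not depend on $x_J$.

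**Step 4: counting.** We construct a guess $\hat x_J\in\{0,1\}^J$ with two properties. It takes at most $2^{q\beta}$ values when the labels outside $J$ are fixed, and $\hat x_i=x_i$ whenever $|y_i-x_i|\le1/3$.

In case 1, threshold $\Psi(\xi)$ at $1/2$. Including the thresholds, this is a network with at most $am+1$ levels of at most $nU$ units each. Once the activation pattern of the earlier levels is fixed, the preactivations of the next level are affine in $\xi$. By (F2), each level multiplies the number of patterns by at most $(nU+1)^q$. The total is at most $2^{q\beta}$.

In case 2, induction on the layer shows that each coordinate of $\xi$ ranges over an interval of length at most $L^m$, and that $\Psi$ is $L^m$-Lipschitz. Round $\xi$ to the grid of mesh $L^{-m}/7$, apply $\Psi$, and threshold at $1/2$. Rounding changes each output by at most $1/7$, and $1/3+1/7<1/2$. The number of rounded vectors is at most $(7L^{2m}+2)^q\le2^{q\beta}$.

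In case 3, $\xi$ takes at most $2^{qb}$ values, and we threshold $\Psi(\xi)$.

Now let $x$ be uniform. Each $\hat x_i$ is wrong with probability at most $1/3$, so the Shannon entropy of $x_i\oplus\hat x_i$ is below $0.92$. Therefore

$$
|J|=H(x_J\mid x_{[k]\setminus J})\le H(\hat x_J\mid x_{[k]\setminus J})+\sum_{i\in J}H(x_i\oplus\hat x_i)\le q\beta+0.92|J|.
$$

Hence $q\beta\ge0.08|J|\ge0.012j$. By (6), $j\delta\le170\,p\beta\ell$, and (4) gives (3). ∎

*Proof of the lower bounds in Theorem 3.2.* If $p>n$, shortest paths have $\mathsf{dil}\le m$ and $\mathsf{cong}<p$, so $\Phi_{p,b}\le m+2\le3m$.

Otherwise, apply case 1 with $a=1$ and $U=p\le n$. This gives $\mathsf{dil}=O(m\log n)$ and $\mathsf{cong}=O(pm^2\log^3n)$, so $\Phi_p=O(m\log^{3/2}n)$. At precision $b$, use whichever of cases 1 and 3 gives the smaller $\beta$. The routing then also has $\mathsf{cong}=O(pmb\log^2n)$, so $\Phi_{p,b}=O(m\log^2n)$. ∎

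## C Proofs of Section 3: sufficiency

### C.1 A machine that a standard MPNN can run

A **word** is a number $\langle e_1,\dots,e_j\rangle=\sum_i2e_i3^{-i}$ with digits $e_i\in\{0,1\}$. Define

$$
\mathrm{top}(y)=\mathsf{ReLU}(3y-1)-\mathsf{ReLU}(3y-2),\quad \mathrm{pop}(y)=3y-2\,\mathrm{top}(y),\quad \mathrm{push}(e,y)=\frac{2e+y}3 .
$$

On words, these maps read the first digit, remove it, and prepend a digit, respectively.

The machine has $w\le n$ **lanes**. In each lane, each node has $R$ registers with values in $[0,\Delta]$, where $R$ is a sufficiently large constant depending on $\Delta$. Register 1 is used for input and output. Register 2 is the *port*. Node $v$ can read the aggregate $a_v=\sum_u\mathsf A_{vu}\,\mathrm{port}_u$ of its lane.

An **instruction** either does nothing or overwrites one register by one of

$$
0,\quad y,\quad y+y',\quad \mathrm{top}(y),\quad\mathrm{pop}(y),\quad\mathrm{push}(y',y),\quad\sqrt d\,y,\quad\sqrt d\,a_v,\quad\min(1,2-y-y'),
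$$

clipped to $[0,\Delta]$. Here $y,y'$ are registers and $d\in[\Delta]$. The last operation is NAND on bits. There are finitely many instructions $\varphi_1,\dots,\varphi_Q:\mathbb R^{R+1}\to[0,\Delta]^R$, and each is a fixed ReLU network.

A **program** is a sequence of steps of two kinds.

- In an *ordinary step*, each node executes one instruction in each lane. The choice may depend on the node, lane and step, but not on the labels.
- In a *pooling step*, each node replaces register 1 of every lane by the sum of these registers over all lanes. We use this step only when at most one summand is not identically zero.

**Lemma C.1 (Compilation).** *Let $c_{\mathsf r}\mu>1$. A program with $N$ ordinary steps and $N'$ pooling steps is executed exactly by a standard MPNN with weight norms at most $\mu$, width $p_0w$, and depth $O(N+N'\log n)$, where $p_0$ depends only on $\Delta$. If each register at each step depends on at most $B$ labels, the MPNN has precision $(R+\Delta)B$.*

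*Proof.* First ignore the norm bound. Each lane receives a block of coordinates containing its register vector $\mathbf z$, the constant $1$, words $\theta_1,\dots,\theta_Q$, and scratch space. The $t$-th digit of $\theta_j$ is $1$ exactly when $\varphi_j$ is to be executed at the $t$-th ordinary step. The constant and these words are the positional encodings. An ordinary step is the update

$$
\mathbf z\leftarrow\sum_{j=1}^Q\mathsf{ReLU}\Big(\varphi_j(\mathbf z,a_v)-\Delta\big(1-\mathrm{top}(\theta_j)\big)\mathbf 1\Big),\qquad\theta_j\leftarrow\mathrm{pop}(\theta_j). \tag{7}
$$

Indeed, the selected instruction passes unchanged and all other summands vanish.

One layer of (2) writes $a_v$ to a scratch coordinate. The map (7) is a fixed ReLU network with nonnegative inputs and outputs, identical at all nodes. Its biases are multiples of the constant coordinate, and nonnegative values can be copied through ReLU layers. It therefore takes $O(1)$ further layers with $\mathbf W_{\mathsf a}=0$, in a block of constant size $p_0$. The matrices are block diagonal over the lanes, so their norms are $O(1)$. A pooling step is one layer of norm $O(n)$.

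Now consider a layer whose larger weight norm is $\Lambda>\mu$. Multiply both matrices by $\mu/\Lambda$. By positive homogeneity, this multiplies the output by $\mu/\Lambda$. Restore the output with $\lceil\log(\Lambda/\mu)/\log(c_{\mathsf r}\mu)\rceil$ layers having $\mathbf W_{\mathsf a}=0$ and $\mathbf W_{\mathsf r}=\mu'\mathbf I$, for a suitable $\mu'\le\mu$. This gives the stated depth.

Finally, the words $\theta_j$ do not depend on the labels. During an ordinary step, each coordinate is thus a function of $R$ registers and at most $\Delta$ ports. During a pooling step, it is a function of at most one register. ∎

**Communication.** In $O(1)$ steps, every node can send a separate word to each neighbour. Colour the nodes with $\Delta^2+1$ colours so that nodes within distance two have different colours. Process the colours in turn, and let each node of the current colour address its neighbours in turn.

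To send $y$, node $u$ puts $\sqrt{d_u}\,y$ in its port, while nodes of the other colours keep their ports at zero. The addressed neighbour $v$ has no other neighbour of that colour, so it reads $\sqrt{d_v}\,a_v=y$.

The machine can therefore follow the schedule of (F4), with words as packets, whenever each node sends and receives at most one packet. The queues occupy $O(\Delta)$ registers.

### C.2 Bundling the labels

**Lemma C.2 (Bundling).** *Let $1\le s\le T$ be integers. Suppose that a task has a routing with $\mathsf{dil}\le T$ and $\mathsf{cong}\le Ts\log n$. Then a program with one lane and $O(T\log^6n)$ ordinary steps delivers every label to its target. Each register at each step depends on at most $B=\Delta s$ labels.*

*Proof.* We describe a phase that delivers at least $2/5$ of the remaining labels in $O(T\log^5n)$ steps. Then $O(\log n)$ phases suffice. Sources and targets keep their labels in reserved registers between phases. Steps 1 to 4 are choices made when writing the program, and do not depend on the labels.

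**Step 1: regions of small diameter.** Join two remaining pairs if their paths share a node, and apply Lemma A.1. The clusters contain at least $4/5$ of the pairs. Call the union of the paths of a cluster a *region*. The regions are node-disjoint connected subgraphs of diameter $O(T\log n)$.

**Step 2: hubs.** We group endpoints along a tree, a device familiar from routing (see Chekuri, Khanna & Shepherd, 2005). Consider a region with $k'$ pairs, and take a breadth-first spanning tree of it. The *weight* of a node is the number of endpoints of these pairs located there, which is at most two.

While the remaining tree has weight at least $s$, remove a minimal rooted subtree of weight at least $s$. Its weight is at most $2+\Delta(s-1)\le B$. Call the removed subtrees, and the final remainder if there is one, *pieces*. The root of a piece is its *hub*. Pieces are node-disjoint trees of depth $O(T\log n)$ and weight at most $B$.

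The number $N$ of pieces is at most $2k'/s+1$. If $N\ge2$, then $2k'\ge s$, and so $N\le4k'/s$.

Form a multigraph $H$ on the hubs, with one edge for each pair, joining the hubs of its source and target. Its degrees are at most $B$. Edge $i$ corresponds to a walk $\hat P_i$ in $\mathsf G$. This walk descends from the first hub to $u_i$, follows $P_i$, and ascends from $v_i$ to the second hub. It has length $O(T\log n)$. Since a node lies in at most one piece,

$$
\text{every node lies on at most } Ts\log n+B\text{ of the walks }\hat P_i. \tag{8}
$$

**Step 3: expanders.** We decompose $H$ by recursive cuts, as in Kannan, Vempala & Vetta (2004). Put $\alpha=s/(8\log n)$, and start with all hubs of the region in one part. Whenever a part $X$ has a subset $S$ with $|S|\le|X|/2$ and fewer than $\alpha|S|$ edges to $X\setminus S$, split $X$ into these two sets.

Charge $\alpha$ to each hub of $S$. A hub is charged at most $\log n$ times, because its part at least halves each time. If $N\ge2$, the number of edges cut is at most $\alpha N\log n\le k'/2$. If $N=1$, no edge is cut.

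Call a pair *active* if both its hubs lie in the same final part. At least $2/5$ of all remaining pairs are active.

**Step 4: exchanging words along a matching.** Take any matching of hubs within each part. Matched hubs need not be adjacent in $H$. We claim that all matched hubs can exchange one word in $O(T\log^4n)$ steps.

In each part with at least two hubs, discard loops and apply Lemma A.2 to the permutation that swaps matched hubs. Since $B/\alpha=8\Delta\log n$, we have $\tau=O(\log^3n)$. Replace each edge $i$ of a resulting walk by $\hat P_i$, in the appropriate direction, and erase cycles. We obtain independent random paths in $\mathsf G$ of length $O(\tau T\log n)$.

Each edge of $H$ belongs to at most one part. By (8), the expected number of paths through any node, over all parts, is at most

$$
\frac{4\tau}{B}\,(Ts\log n+B)=O(\tau T\log n).
$$

The factor $s$ in the congestion has cancelled. By (F1) and a union bound, some outcome has both dilation and congestion $O(T\log^4n)$. The claim follows from (F4).

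**Step 5: the program.** In a part $X$, orient the active pairs from source hub to target hub, keeping loops. All in-degrees and out-degrees are at most $B$. Add dummy arcs with label $0$ until they all equal $B$. By König's edge-colouring theorem, the arcs split into $B$ permutations $\pi_1,\dots,\pi_B$ of $X$. All parts now do the following in parallel.

*Collect.* The source of an active pair $i$ in $\pi_j$ computes $2x_i3^{-j}$ by $j$ pushes. These numbers are summed towards the hub of each piece. Distinct active sources in a piece have distinct indices $j$, so all partial sums are words. Each hub ends with a word whose $j$-th digit is the label of its outgoing arc in $\pi_j$. This takes $O(B+T\log n)$ steps.

*Permute.* Take the matchings of (F5) on $X$. For each matching in turn, matched hubs exchange copies of their words using Step 4. Each hub then builds a new word. At position $j$ it takes its partner's digit if the realization of $\pi_j$ swaps these two hubs, and its own digit otherwise. It does so by popping both words, pushing the chosen digits, and reversing the result, in $O(B)$ steps. After the last matching, the $j$-th digit that started at hub $a$ is at hub $\pi_j(a)$. This takes $O((T\log^4n+B)\log n)$ steps.

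*Distribute.* Each hub broadcasts its word down its piece. The target of an active pair in $\pi_j$ pops $j-1$ digits and reads the next. This takes $O(T\log n+B)$ steps.

Since $B\le\Delta T$, the phase takes $O(T\log^5n)$ steps. Every register always holds a fixed multiple of a word with at most $B$ digits, each of which is a specified label or zero. ∎

### C.3 Using the width

*Proof of Theorem 3.4.* Write $\Phi=\Phi_{p,b}(\mathcal T)\ge1$. An optimal routing has $\mathsf{dil}\le\Phi$ and $\mathsf{cong}\le p\,\Phi\min(\Phi,b)$. Set

$$
b_0=(R+\Delta)\Delta,\qquad s=\min\big(\lceil\Phi\rceil,\lfloor b/b_0\rfloor\big),\qquad w=\min\big(\lfloor p/p_0\rfloor,n\big).
$$

We have $\min(\Phi,b)\le2b_0s$. Either $w\ge p/(2p_0)$, or $w=n\ge\mathsf{cong}$. In both cases $\mathsf{cong}/w\le4p_0b_0\Phi s$.

Assign each pair independently to a uniformly random lane. By (F1) and a union bound over at most $n^2$ choices of node and lane, some assignment gives every lane congestion at most

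$$
24p_0b_0\Phi s+\log(2n^2)\le Ts\log n,\qquad T=\lceil(24p_0b_0+3)\Phi\rceil .
$$

One pooling step copies the labels from the first lane to all lanes. Each lane runs Lemma C.2 on its own pairs, idling as needed so that all lanes finish together. It leaves the delivered label in register 1 at its targets, and zero in that register elsewhere. A second pooling step brings the answers to the first coordinate.

Lemma C.1 gives depth $O(\Phi\log^6n)$ and precision $b_0s\le b$. Unused coordinates are set to zero. This also proves the upper bounds in Theorem 3.2. ∎

## D Proofs of Section 4

*Proof of Theorem 4.1.* Let $\eta=c_{\mathsf a}/(c_{\mathsf r}+c_{\mathsf a})\in(0,1)$. Put $\mathbf L=\mathbf I-\mathsf A$ and $\mathbf S=\mathbf I-\eta\mathbf L$. The spectrum of $\mathbf L$ lies in $[0,2]$, and $\mathbf S$ has nonnegative entries.

(1) Let $(u_i,v_i)$ be at distance $r$, and suppose that the task is solved. Then $m\ge r$. Output $i$ is accurate on more than half of the inputs, hence on two inputs that differ only in $x_i$. Between them, $y_i$ changes by at least $1/3$.

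Let $\varepsilon_t(v)$ be the Euclidean norm of the change in $\mathbf h_v^{(t)}$. By (2), $\varepsilon_t\le g\,\mathbf S\varepsilon_{t-1}$ entrywise. Since $g\le1$, the vector $f=\mathbf S^m\mathbf e_{u_i}$ satisfies $f(v_i)\ge1/3$.

Put $\psi(v)=f(v)/\sqrt{d_v}\ge0$. The symmetric matrix $\mathbf S$ fixes $(\sqrt{d_v})_v$, so $\sum_vd_v\psi(v)=\sqrt{d_{u_i}}\le\sqrt\Delta$. Also,

$$
\sum_{\{u,v\}\in\mathsf E}(\psi(u)-\psi(v))^2=\langle f,\mathbf Lf\rangle\le\max_{0\le\lambda\le2}\lambda(1-\eta\lambda)^{2m}\le\frac Km,
$$

where $K$ depends only on $\eta$. For the last inequality, bound the expression by $\lambda e^{-2m\eta\lambda}$ when $\eta\lambda\le1$, and by $2(2\eta-1)^{2m}$ otherwise.

Let $j=\lceil r^{1/3}\rceil$. Among the last $j$ nodes of a shortest path from $u_i$ to $v_i$, one has $\psi\le\sqrt\Delta/j$. Cauchy–Schwarz along the path gives

$$
\frac13\le f(v_i)\le\sqrt\Delta\Big(\frac{\sqrt\Delta}{j}+\sqrt{\frac{jK}{r}}\Big)=O(r^{-1/3}).
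$$

This bounds $r$ in terms of $\Delta$ and $\eta$.

(2) Take width one and all weights equal to $\mu'\in(0,\mu]$. For the pair $(u,v)$, the output is

$$
x\,\big(\mu'(c_{\mathsf r}+c_{\mathsf a})\big)^m(\mathbf S^m)_{vu}.
$$

The eigenvalue $1$ of $\mathbf S$ is simple and the others lie in $(-1,1)$. Thus $(\mathbf S^m)_{vu}\to\sqrt{d_ud_v}/(2|\mathsf E|)>0$. For large $m$ and $\mu'=\mu$, the coefficient of $x$ exceeds one. Decreasing $\mu'$ makes it exactly one.

(3) This is contained in Theorem 3.4. ∎

## E Proofs of Section 5

*Proof of Corollary 5.1.* A single diametral pair requires depth $\mathrm{diam}(\mathsf G)$. Next, take a cut attaining $\mathsf h$, with $e$ crossing edges and $k$ nodes on the side with fewer nodes. The smaller volume is at most $\Delta k$, so $k/e\ge1/(\Delta\mathsf h)$. Pair these $k$ nodes with distinct nodes across the cut. Every routing has $\mathsf{cong}\ge k/e$, and Theorem 3.2 gives the lower bound.

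In a tree, each edge has a side of volume at most $1/\mathsf h$. At most $2/\mathsf h$ pairs have an endpoint on that side. The unique routing of any task therefore has $\mathsf{cong}\le2\Delta/\mathsf h$ and $\mathsf{dil}\le\mathrm{diam}(\mathsf G)$. Theorem 3.2 gives the upper bound. ∎

*Proof of Corollary 5.2.* The first family consists of 3-regular expanders. The second consists of two equal such expanders joined by one edge. Both have diameter $\Theta(\log n)$.

Effective resistances in an expander are $O(1)$, and commute time is $2|\mathsf E|$ times resistance (Chandra et al., 1996). By the series law, resistances in the second family are also $O(1)$. All resistances are at least $1/4$, by the degree bound. Hence all commute times are $\Theta(n)$.

In the first family, extend a task to a permutation. Lemma A.2 and (F1) give a routing with dilation and congestion $O(\log n)$. In the second family, a task that sends one half to the other has congestion $n/2$ in every routing. Theorem 3.2 gives both claims. ∎

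*Proof of Corollary 5.3.* By König's theorem, the ordered adjacent pairs of $\mathcal R(\mathsf G)$ split into at most $\Delta$ transfer tasks. Enlarge $R$ by a constant, and use pooling steps to give every lane a copy of the bits of its node.

To simulate a round, run the lane programs of Appendix C.3 once for each task and each bit. After each run, pool the result and store it in a reserved register of every lane. Each lane then evaluates the update of its node with $O(1)$ NAND instructions. A round takes $O(\Phi_p(\mathcal R)\log^6n)$ ordinary steps and $O(1)$ pooling steps, so Lemma C.1 gives the upper bound.

A task attaining $\Phi_p(\mathcal R)$ is performed by one Boolean round on $\mathcal R(\mathsf G)$. The lower bound follows from Theorem 3.2. ∎
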